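# EXACT SENSING REQUIREMENTS FOR ROBUST GLOBAL ADAPTIVE EXPONENTIAL STABILIZATION WITH APPLICATION TO FREEWAY TRAFFIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive scheme of Karafyllis, Kontorinaki and Papageorgiou stabilizes a parameter-dependent equilibrium exponentially, provided that all parameters can be recovered at that equilibrium. On a freeway with $n$ cells it reads $3n-1$ detectors. We determine how far these requirements can be reduced. We first consider bounded systems with measured state which are linearly parameterized on a region around the equilibria and have a suitable nominal feedback. For them, one steady-state inequality is necessary and sufficient for the existence of a uniformly exponential adaptive stabilizer that is Lipschitz at the equilibria. We then consider freeways with $m$ metered inflows, including the entrance, where the minimum and unmetered inflows are small and any cell can be the bottleneck. The least number of detectors is exactly $n$ for maximum outflow, $n+2l-m-1$ for a class of fairness objectives ($l$ is the last metered cell), and $3n-1-m$ for a generic smooth choice of equilibrium. These lower bounds hold for every controller that can keep the traffic at rest and works from every initial condition, even if a small error is tolerated.

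## 1. Introduction

In many adaptive control problems the desired equilibrium is itself unknown, because it is selected by optimizing a criterion that involves the parameters. Karafyllis, Kontorinaki and Papageorgiou [6] solved such problems by combining a nominal feedback with a dead-beat observer. They obtained a robust global exponential estimate for the entire closed-loop state. Their observability assumption (H2), imposed for every parameter value, makes the parameter vector a function of the equilibrium output. For a freeway with $n$ cells they meet it by measuring every density and every outflow, which takes $3n-1$ detectors.

Identification is often unnecessary when the equilibrium is known. The batch least-squares regulator of [4] needs no observability assumption, and every compact set of stabilizable linear systems has a common nonlinear dynamic state feedback [13]. The set-point regulator of [3], on the other hand, assumes identifiability and an exciting input. It is also classical that an adaptive loop can settle at a wrong estimate which its own data confirm [2,11]. A related local count, with one measurement for each input and each disturbance, appears in self-optimizing control [1].

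The first purpose of this work is to turn the self-confirmation obstruction into an exact criterion. The criterion says that the error of a presumed equilibrium must be bounded by a multiple of the mismatch that one would observe there. It does not require the parameters to be identifiable. Our controller uses no probing signal and no clock, and its only state is a record of recent inputs and outputs. Keeping a model until the data refute it, and counting refutations by a dimension argument, are ideas taken from [4,12].

The second purpose is to find how many detectors a freeway needs. Earlier works bound the number of sensors needed to reconstruct flows [9], or combine ramp metering with set-membership estimation from partial measurements [8]. The local regulator ALINEA [10] suggests that densities should be enough for maximum outflow. For the model of [5,6], under the assumptions of Section 3, we describe all detector sets that permit global adaptive stabilization:

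* For maximum outflow, the objective named in [6], all $2n-1$ flow detectors can be removed, and no density detector can.
* For proportional fairness [7] and similar objectives, exactly $m$ detectors can be removed when the first and last cells are among the $m$ metered ones. This applies even to objectives arbitrarily close to the outflow.
* For a generic smooth choice of equilibrium, again exactly $m$ can be removed.

Section 2 contains the general criterion. Section 3 derives the detector counts, and Section 4 discusses their scope.

**Notation.**

* $|x|$ is the Euclidean norm. Inequalities between vectors are componentwise.
* $K,K_0,K_1,\dots$ are positive constants that do not depend on the parameters, disturbances or initial conditions. The value of $K$ may change between formulas.
* A prime marks a second parameter value and the quantities associated with it, except in the derivatives $V',V''$.

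## 2. An Exact Condition For Exponential Adaptive Stabilization

We study the system
$$x^+=f(d,\theta,x,u),\qquad y=(x,h(d,\theta,x)),\tag{2.1}$$
with state $x\in S$, input $u\in U$, output $y\in Y=S\times Y_0$, disturbance $d\in D$ and unknown constant parameter $\theta\in\Theta$. The sets $S,U,Y_0$ are bounded subsets of Euclidean spaces, and $\Theta$ is compact. The component $h$ may be absent.

We write $p=(x,u)$. For each $\theta$ a target $s(\theta)=(x^*(\theta),u^*(\theta))\in S\times U$ is given, with $f(d,\theta,s(\theta))=x^*(\theta)$ for all $d$.

**(A1)** *There are a set $\Omega\subseteq S$, a continuous matrix function $\Lambda$ on $\Theta$ and a Lipschitz map $\psi:\Omega\times U\to\Re^\nu$ such that*
$$(f(d,\theta,x,u),h(d,\theta,x))=\Lambda(\theta)\psi(x,u)\quad\text{whenever }x\in\Omega .$$
*For some $c_0>0$ and all $\theta$, the set $\Omega$ contains every $x\in S$ with $|x-x^*(\theta)|<c_0$.*

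Let $y^*(\theta)$ be the output at $x^*(\theta)$. We say that $p=(x,u)$ *separates* $\theta$ and $\theta'$ if $x\in\Omega$ and $\Lambda(\theta)\psi(p)\ne\Lambda(\theta')\psi(p)$.

**(A2)** *There are a map $k:\Theta\times S\to U$ and constants $L_0,M_0,\sigma_0>0$ with $|k(\theta,x)-u^*(\theta)|\le L_0|x-x^*(\theta)|$ and with the following property. For all $\theta,\theta'$, every solution of (2.1) with parameter $\theta$ and $u=k(\theta',x)$ satisfies*
$$|x(t)-x^*(\theta')|\le M_0e^{-\sigma_0t}|x(0)-x^*(\theta')|,$$
*provided that none of $p(0),\dots,p(t-1)$ separates $\theta$ and $\theta'$.*

For $\theta'=\theta$, this estimate is assumption (H1) of [6] with uniform constants. If $\Omega=S$, the case $\theta'=\theta$ implies all the others. Outside $\Omega$ the system may be discontinuous.

**Definition 2.1:** *A controller $z^+=\Phi(z,y)$, $u=\kappa(z,y)\in U$, with state in a subset $Z$ of a Euclidean space, is an exponential adaptive stabilizer if there are constants $L,M,\sigma>0$ and points $z^*(\theta)\in Z$ such that, for every $\theta$,*
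$$|\Phi(z,y)-z^*(\theta)|+|\kappa(z,y)-u^*(\theta)|\le L\big(|z-z^*(\theta)|+|y-y^*(\theta)|\big)\quad\text{on }Z\times Y,\tag{2.2}$$
*and every closed-loop solution $\zeta=(x,z)$, for every disturbance sequence, satisfies*
$$|\zeta(t)-\zeta^*(\theta)|\le Me^{-\sigma t}|\zeta(0)-\zeta^*(\theta)|,\qquad \zeta^*(\theta):=(x^*(\theta),z^*(\theta)).\tag{2.3}$$

Inequality (2.2) corresponds to the Lipschitz-type hypothesis of Theorem 2.1 in [6]. It allows discontinuities away from the equilibria.

The mismatch that is observed when the plant $\theta'$ is placed at the target of $\theta$ is
$$\rho(\theta,\theta'):=|(\Lambda(\theta')-\Lambda(\theta))\psi(s(\theta))| .$$

**Theorem 2.2:** *Under (A1) and (A2), an exponential adaptive stabilizer exists if and only if there is $\Gamma>0$ such that*
$$|s(\theta')-s(\theta)|\le\Gamma\rho(\theta,\theta')\quad\text{for all }\theta,\theta'\in\Theta.\tag{2.4}$$
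*When (2.4) holds, the following controller is such a stabilizer for a suitable $N$. Its state $z\in(Y\times U)^N$ is a shift register holding $(y(t-j),u(t-j))$, $j=1,\dots,N$. At time $t$ it assigns two numbers to each $\theta'\in\Theta$:*

* *the misfit, which is the largest value of $|(x(t-j+1),h(t-j))-\Lambda(\theta')\psi(p(t-j))|$ over those $j\in\{1,\dots,N\}$ with $x(t-j)\in\Omega$, or zero if there are none;*
* *the age, which is the largest $a\in\{0,\dots,N\}$ such that $u(t-j)=k(\theta',x(t-j))$ for $j=1,\dots,a$.*

*Among the minimizers of the misfit, it selects by any fixed rule one of greatest age, denoted $\hat\theta(t)$. It then applies $u(t)=k(\hat\theta(t),x(t))$.*

Here $h(t-j)$ is the second component of the stored output $y(t-j)$. Minimizers exist because $\Theta$ is compact. The initial content of the register is arbitrary.

**Remark:** The estimate $\hat\theta$ need not converge, so storing it could violate (2.3). The age lets the controller stay with a model without storing it.

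As an illustration of (2.4), take $x^+=\theta_1+\theta_2u$ with $|\theta_1|\le1$, $\theta_2\in[1,2]$, $|u|\le1$, $|x|\le3$. For the target $x^*=0$, $u^*=-\theta_1/\theta_2$, condition (2.4) holds with $\Gamma=1$, although $y^*$ does not depend on $\theta$. For the equilibrium that minimizes $x^2+u^2$ it fails, because $\theta=(1/2,1)$ and $\theta'=(3/4,2)$ have different targets and $\rho(\theta,\theta')=0$.

The main step is that models which agree at a point also agree, up to a fixed factor, on its distance from the target.

**Lemma 2.3:** *Assume (A1) and (2.4). There is $K_1$ such that, whenever $p\in S\times U$ does not separate $\theta$ and $\theta'$,*
$$|s(\theta')-s(\theta)|+|p-s(\theta')|\le K_1|p-s(\theta)|.\tag{2.5}$$

**Proof:** By the triangle inequality it suffices to bound the first term. If $x\in\Omega$, then
$$\rho(\theta,\theta')=|(\Lambda(\theta')-\Lambda(\theta))(\psi(s(\theta))-\psi(p))|\le K|p-s(\theta)|,$$
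and (2.4) applies. If $x\notin\Omega$, then $|p-s(\theta)|\ge c_0$, and the bound holds because $S\times U$ is bounded. ◁

**Proof of Theorem 2.2:** The same two cases, $x\in\Omega$ and $x\notin\Omega$, show that the plant $\theta$ always satisfies
$$|x^+-x^*(\theta)|\le K_0|p-s(\theta)|,\qquad|y-y^*(\theta)|\le K_0|x-x^*(\theta)|.\tag{2.6}$$

*Necessity.* Fix $\theta,\theta'$ and write $\rho=\rho(\theta,\theta')$. By (A1), the plant $\theta'$ satisfies, for $x\in\Omega$,
$$|x^+-x^*(\theta)|\le K|p-s(\theta)|+\rho,\qquad |y-y^*(\theta)|\le K|x-x^*(\theta)|+\rho.\tag{2.7}$$
Together with (2.2), this gives $K_2\ge1$ such that its closed loop satisfies
$$|\zeta^+-\zeta^*(\theta)|\le K_2(|\zeta-\zeta^*(\theta)|+\rho)\quad\text{whenever }|\zeta-\zeta^*(\theta)|<c_0 .$$

Choose an integer $T$ with $Me^{-\sigma T}\le1/2$. If $(2K_2)^T\rho\ge c_0$, then (2.4) follows from boundedness. Otherwise, start the closed loop of $\theta'$ at $\zeta^*(\theta)$. Induction gives $|\zeta(t)-\zeta^*(\theta)|\le(2K_2)^t\rho$ for $t\le T$. Estimate (2.3) for $\theta'$ then yields
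$$|\zeta^*(\theta')-\zeta^*(\theta)|\le(2K_2)^T\rho+\tfrac12|\zeta^*(\theta')-\zeta^*(\theta)|.$$
Hence $|\zeta^*(\theta')-\zeta^*(\theta)|\le K\rho$, and (2.7) gives $|y^*(\theta')-y^*(\theta)|\le K\rho$. Since $u^*(\theta')=\kappa(z^*(\theta'),y^*(\theta'))$, inequality (2.2) gives $|u^*(\theta')-u^*(\theta)|\le K\rho$. This proves (2.4).

*Sufficiency.* Let $\theta$ be the true parameter, and let $z^*(\theta)$ consist of $N$ copies of $(y^*(\theta),u^*(\theta))$.

*Step 1: Inequality (2.2).* Only $\kappa$ needs attention, since $\Phi$ shifts the register and inserts $(y,\kappa)$. Put $\delta=|z-z^*(\theta)|+|y-y^*(\theta)|$. For $\delta\ge c_0$ the bound follows from the boundedness of $U$.

For $\delta<c_0$, all stored states lie in $\Omega$ and the misfit of $\theta$ is at most $K\delta$. The same is then true of the minimizer $\hat\theta$. Comparing the two misfits at $j=1$ and using the Lipschitz property of $\psi$, we get $\rho(\theta,\hat\theta)\le K\delta$. Now (2.4) and the bound on $k$ in (A2) give $|\kappa(z,y)-u^*(\theta)|\le K\delta$.

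*Step 2: Growth in one step.* For $t\ge N$ the register holds true data. The minimizers of the misfit are then exactly the parameters that none of $p(t-N),\dots,p(t-1)$ separates from $\theta$.

Put $E(t)=|p(t)-s(\theta)|$. Lemma 2.3 gives $|s(\hat\theta(t))-s(\theta)|\le K_1E(t-1)$. With (2.6) and the bound on $k$, we obtain
$$E(t)\le K_3E(t-1)\quad\text{for }t\ge N,\tag{2.8}$$
where $K_3\ge1$ does not depend on $N$.

*Step 3: Refutations are rare.* Call $t\ge N$ a *refutation* if $p(t)$ separates $\theta$ and $\hat\theta(t)$. At such a time, $\psi(p(t))$ is outside the span of the vectors $\psi(p(j))$ with $t-N\le j<t$ and $x(j)\in\Omega$. Therefore any $N$ consecutive times include at most $\nu$ refutations.

*Step 4: Contraction between refutations.* Let $T\le N\le t_0$, and suppose that the block $\{t_0,\dots,t_0+T-1\}$ contains no refutation. For $t$ in the block, $\hat\theta(t)$ is still a minimizer at time $t+1$, and its age has either grown by one or equals $N$.

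By induction, $\theta':=\hat\theta(t_0+T)$ has age at least $T$. Thus, throughout the block, $u(t)=k(\theta',x(t))$ and $p(t)$ does not separate $\theta$ and $\theta'$. We apply (A2), and we apply (2.5) once in each direction:
$$E(t_0+T-1)\le K_1|p(t_0+T-1)-s(\theta')|\le K_1^2(1+L_0)M_0e^{-\sigma_0(T-1)}E(t_0).$$
By (2.8), every sufficiently large $T$ gives $E(t_0+T)\le E(t_0)/2$. The required size of $T$ does not depend on $N$.

*Step 5: Conclusion.* Fix such a $T$. Take $N=BT$, where the integer $B>\nu$ satisfies $2^{-(B-\nu)}K_3^{\nu T}\le1/2$. At most $\nu$ of any $B$ consecutive blocks contain a refutation, so
$$E(t+N)\le E(t)/2\quad\text{for }t\ge N.$$

By Step 1 and (2.6), both $E(t)$ and $|\zeta(t)-\zeta^*(\theta)|$ are at most $K|\zeta(0)-\zeta^*(\theta)|$ for $t\le2N$. For $t\ge2N$, (2.6) gives $|\zeta(t)-\zeta^*(\theta)|\le K\max_{0\le j\le N}E(t-j)$. Hence (2.3) holds with $\sigma=(\ln2)/N$. ◁

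## 3. Application to Freeway Detector Placement

### *3.I. The model and the assumptions*

We use the model of [5,6] with $n\ge3$ cells. Cell $i$ holds $x_i\in(0,a_i]$ vehicles (its density). It has attempted external inflow $v_i$, demand function $f_i$ and exit rate $P_i$, with $P_n=1$. Its supply is $G_i(x_i)=\min(q_i,c_i(a_i-x_i))$, where $q_i>0$ and $c_i\in(0,1]$. With $f_0=0$, the dynamics are
$$x_i^+=x_i-F_i+\min\big(G_i(x_i),\,v_i+(1-P_{i-1})f_{i-1}(x_{i-1})\big).\tag{3.1}$$
The total outflows are $F_n=f_n(x_n)$ and, for $i<n$,
$$F_i=(1-d_{i+1})\min\Big(f_i(x_i),\frac{\max(0,G_{i+1}(x_{i+1})-v_{i+1})}{1-P_i}\Big)+d_{i+1}\min\Big(f_i(x_i),\frac{G_{i+1}(x_{i+1})}{1-P_i}\Big).$$
The merging priorities $d_i(t)\in[0,1]$ are unknown.

The set $R$ of metered cells has $m$ elements. **We assume that $1\in R$**, and we put $l=\max R$. The input is $u=(v_j;j\in R)\in U=\prod_{j\in R}[b_j,v_{j,\max}]$, where $0<b_j<v_{j,\max}$.

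As in [6], the unknowns are the exit rates, the constant unmetered inflows and the free-flow slopes $r_i$ of the demand functions:
$$\theta=(P,\ v_i;i\notin R,\ r)\in\Theta=[0,1-\varepsilon]^{n-1}\times\prod_{i\notin R}[0,v_{i,\max}]\times[\varepsilon,1-\varepsilon]^n .$$
Here $\varepsilon\in(0,1/2)$ and $v_{i,\max}>0$.

**(F1)** *There are $\beta>0$ and $\mu_i\in(0,a_i)$ such that, for all $\theta$, $f_i(z)=r_iz$ on $[0,\mu_i]$ and $\beta z\le f_i(z)<z$ on $(0,a_i]$. Moreover, $v_{i,\max}+(1-\varepsilon)\mu_{i-1}<G_i(\mu_i)$, where $\mu_0=0$.*

This assumption allows discontinuous demands and capacity drop. On $\Omega=\prod_i(0,\mu_i)$ it gives $F_i=r_ix_i$ and
$$x^+=A(\theta)x+v,\tag{3.2}$$
where $A(\theta)$ is lower bidiagonal with diagonal entries $1-r_i$ and subdiagonal entries $(1-P_i)r_i$. The matrix $A(\theta)$ is nonnegative, and its powers decay exponentially, uniformly in $\theta$.

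Put $\pi_i=\prod_{j<i}(1-P_j)$. For constant $u$, the steady state $\xi(\theta,u)$ of the affine system (3.2) is given by
$$\xi_i=F_i/r_i,\qquad F_i=\pi_i\sum_{j\le i}v_j/\pi_j .\tag{3.3}$$
These quantities are bounded, and they are at least $b_1\varepsilon^{n-1}$. We fix density limits $\bar x_i\in(0,\mu_i)$; in [6], $\bar x_i=\mu_i-\varepsilon$.

**(F2)** *For all $\theta$, $\xi(\theta,b)<\bar x$. There is $T_0$ such that every solution with $u\equiv b$, for every $\theta$, lies in $\Omega$ for all $t\ge T_0$.*

**(F3)** *There is a number $\bar u\in\bigcap_{j\in R}(b_j,v_{j,\max})$ such that $\varepsilon\bar x_i<m_i\bar u<(1-\varepsilon)\bar x_i$ for all $i$, where $m_i$ is the number of metered cells among $1,\dots,i$.*

Assumption (F3) ensures that any cell can be the bottleneck. It is used only for lower bounds.

Assumption (F2) holds when the $b_j$ and the unmetered $v_{i,\max}$ are small, as is required in [6]. We recall the reason, following [5,6]. The function $W=\sum_i(n+1-i)x_i$ satisfies $W^+\le W-\sum_iF_i+n\sum_iv_i$. Let $\omega=\max_ix_i/a_i$, and let $j$ be the last cell with $x_j\ge\omega a_j/2$. Then
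$$F_j\ge\min\big(\beta\omega a_j/2,\ G_{j+1}(a_{j+1}/2)-v_{j+1}\big),$$
where the second term is absent if $j=n$. For small inflows it follows that $W^+\le(1-C)W+n\sum_iv_i$ with a fixed $C\in(0,1)$. Together with (3.3), this gives (F2).

The three assumptions are compatible. After (F1) is arranged, take equal limits $\bar x_i$, and then choose $\bar u$, $\varepsilon$ and the inflow bounds in (F2) small, in that order.

### *3.II. Objectives and detector counts*

A *selection* is a map $g:\Theta\to U$ with $x^*(\theta):=\xi(\theta,g(\theta))\le\bar x$. It defines the target $s(\theta)=(x^*(\theta),g(\theta))$. By (3.3), the constraint $\xi(\theta,u)\le\bar x$ reads
$$\sum_{j\in R,\,j\le i}u_j/\pi_j\le C_i,\qquad i=1,\dots,n,\tag{3.4}$$
for certain numbers $C_i=C_i(\theta)$. The slack of the $i$-th inequality is $(r_i/\pi_i)(\bar x_i-\xi_i(\theta,u))$. Two kinds of selection are of particular interest.

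*Maximum outflow* (cf. [14]). Express the constraints (3.4) and $u\in U$ in terms of the partial sums in (3.4). They become upper bounds and bounds on consecutive differences, so they are preserved by componentwise maxima. Hence one feasible input maximizes all the flows $F_i$ at once, and with them the total outflow. We call it $g_{out}(\theta)$.

*Fair selections.* Let $V$ be a $C^2$ function with $V'>0$ and $V''<0$ on a compact interval containing all $[b_j,v_{j,\max}]$. Let $g_V(\theta)$ be the feasible input that maximizes $\sum_{j\in R}V(u_j)$. Proportional fairness corresponds to $V=\ln$. The choice $V(u)=u-\gamma u^2$, with small $\gamma>0$, is an arbitrarily small perturbation of the total outflow, which equals $\sum_iv_i$ at equilibrium.

The $3n-1$ *detectors* of [6] measure the densities $x_i$, the exit flows $O_i=P_iF_i$ and the mainline flows $Q_i=(1-P_i)F_i$, $i<n$. We put $Q_0=Q_n=0$. Let $J$ be a set of detectors. Our controllers ignore flow readings taken outside $\Omega$, so those readings may be any values in $[0,a_i]$ and are regarded as part of $d$.

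**Definition 3.1:** *The set $J$ is sufficient for $g$ if there is an exponential adaptive stabilizer that reads only $J$ and gives $u(t)=g(\theta)$ after a fixed number of steps.*

*The set $J$ is deficient for $g$ if there is $\delta>0$ such that no controller reading only $J$ has both of the following properties for all $\theta$:*

**i)** *the closed loop has a solution along which $x(t)$ is constant;*

**ii)** *every closed-loop solution satisfies $\limsup_{t\to\infty}|x(t)-x^*(\theta)|\le\delta$.*

*In the definition of deficiency, the controller $z^+=\Phi(t,z,y)$, $u=\kappa(t,z,y)$ may be time-varying and discontinuous, and its state may range over any set.*

Let $H(\theta,u)=(\xi,Q,O)$ be the vector of steady-state readings given by (3.3), and let $H_J$ be its part in $J$. Two such vectors with the same $u$ differ by an element of
$$\mathcal N=\{\Delta=(\Delta x,\Delta Q,\Delta O):\ \Delta Q_i+\Delta O_i=\Delta Q_{i-1}\text{ for all }i\in R\}.$$
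The components $\Delta x_i$, $\Delta Q_i$ ($i<n$) and $\Delta O_i$ ($i\notin R$) are free coordinates on $\mathcal N$. Thus $\dim\mathcal N=3n-1-m$.

Let $\mathcal N_J$ be the subspace on which the components in $J$ vanish. We say that $J$ *determines* a flow if the corresponding component vanishes on $\mathcal N_J$. We call $J$ *complete* if $\mathcal N_J=\{0\}$.

**Theorem 3.2:** *Consider (3.1) with $1\in R$ under (F1), (F2) and (F3).*

**1)** *If $J$ contains all densities, it is sufficient for $g_{out}$. Otherwise it is deficient. The least number of detectors is $n$.*

**2)** *If $J$ contains all densities and determines $Q_i$ and $O_i$ for all $i<l$, it is sufficient for every fair selection $g_V$. Otherwise it is deficient for every $g_V$. The least number of detectors is $n+2l-m-1$, which equals $3n-1-m$ when $n\in R$.*

**3)** *A complete set is sufficient for every Lipschitz selection, and then also $\hat\theta(t)=\theta$ after a fixed number of steps. The smallest complete sets have $3n-1-m$ elements.*

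*Conversely, let $\theta^\circ$ be interior to $\Theta$ and let $u^\circ$ be feasible for $\theta^\circ$. There are finitely many nonzero vectors $\tau$ with the following property. If a continuous selection has $g(\theta^\circ)=u^\circ$, is differentiable at $\theta^\circ$, and satisfies $Dg(\theta^\circ)\tau\ne0$ for each of these vectors, then every incomplete set is deficient for $g$.*

The condition on $Dg(\theta^\circ)$ is what "generic" means in this paper. A smallest complete set is obtained from the layout of [6] by removing the exit detectors of the metered cells. For part 2, the flow detectors of cells $l,\dots,n$ can be removed as well.

### *3.III. Proof of the detector counts*

The first lemma reduces sufficiency to a static inequality.

**Lemma 3.3:** *Let $g$ be a selection and let $J$ contain all densities. Then $J$ is sufficient for $g$ if*
$$|g(\theta')-g(\theta)|\le K|H_J(\theta',g(\theta))-H_J(\theta,g(\theta))|\quad\text{for all }\theta,\theta'.\tag{3.5}$$

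**Proof:** Assumption (A1) holds with $\psi(x,u)=(1,x,u)$.

*Assumption (A2).* Fix $\lambda>1$ with $\lambda\bar x_i<\mu_i$ for all $i$. Define
$$X(\theta)=\{x\in S:x\le\lambda x^*(\theta)\}\subseteq\Omega,\qquad k(\theta,x)=\begin{cases}g(\theta)&\text{if }x\in X(\theta),\\ b&\text{otherwise.}\end{cases}$$
The set $X(\theta)$ contains a ball of fixed radius around $x^*(\theta)$, which gives the required bound on $k$.

Consider a solution of the plant $\theta$ with $u=k(\theta',x)$, for as long as it does not separate $\theta$ and $\theta'$. Its steps from points of $\Omega$ obey (3.2) with parameter $\theta'$. Once it is in $X(\theta')$ it stays there, because
$$A(\theta')x+v'\le\lambda\big(A(\theta')x^*(\theta')+v'\big)=\lambda x^*(\theta').$$
From then on, $x-x^*(\theta')$ is multiplied by $A(\theta')$ at each step.

Before entering $X(\theta')$ the solution has $u=b$. By (F2), from time $T_0$ until entry it lies in $\Omega$, where it approaches $\xi(\theta',b)\le x^*(\theta')$ at a uniform exponential rate. Entry therefore occurs by a fixed time $T_1$. Initial states outside $X(\theta')$ are at a distance from $x^*(\theta')$ that is bounded below, and $S$ is bounded. This proves (A2).

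*Condition (2.4).* Put $u=g(\theta)$, and let $v'$ be the inflow vector given by $\theta'$ and $u$. Then
$$\xi(\theta',u)-x^*(\theta)=(I-A(\theta'))^{-1}\big(A(\theta')x^*(\theta)+v'-x^*(\theta)\big).$$
Since the flows are linear in the state, it follows that
$$|H_J(\theta',u)-H_J(\theta,u)|\le K\rho(\theta,\theta').\tag{3.6}$$
Also $|x^*(\theta')-\xi(\theta',u)|\le K|g(\theta')-u|$. Together with (3.5), these bounds give (2.4). We apply Theorem 2.2, choosing $T\ge T_1+n+1$ in its proof.

*The input settles in finite time.* We use the following fact. If $n+1$ consecutive states obey (3.2) with constant inflows, then the steady state is an affine combination of them. This follows from the Cayley–Hamilton theorem and $\det(I-A)\neq0$.

Some block $\{t_0,\dots,t_0+T-1\}\subseteq[N,2N)$ contains no refutation. Let $\theta'$ be as in Step 4. At the last $n+1$ times of the block, $x\in X(\theta')$ and $u=g(\theta')$. Since $\psi$ is affine, the fact gives $\rho(\theta',\theta)=0$, and so $s(\theta')=s(\theta)$.

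Thus the following statement is true at $t=t_0+T$: the state $x(t)$ lies in $X(\theta)$, and at the preceding $n+1$ times $x\in X(\theta)$ and $u=g(\theta)$. Whenever this statement is true, the fact gives
$$\rho(\theta,\hat\theta(t))=0.\tag{3.7}$$
Then $s(\hat\theta(t))=s(\theta)$ and $u(t)=g(\theta)$, so the statement is true at $t+1$. Consequently (3.7) and $u(t)=g(\theta)$ hold for all $t\ge2N$. ◁

For the lower bounds we recover the parameters from the full steady-state readings:
$$F_i=Q_i+O_i,\qquad P_i=O_i/F_i,\qquad r_i=F_i/x_i,\qquad v_i=F_i-Q_{i-1}\quad(i\notin R).\tag{3.8}$$
Let $\theta$ be interior to $\Theta$, let $u=g(\theta)$ and let $\Delta\in\mathcal N$. Applying (3.8) to $H(\theta,u)+\alpha\Delta$, for small $|\alpha|$, gives a smooth curve $\theta_\alpha$ in the interior of $\Theta$ with
$$H(\theta_\alpha,u)=H(\theta,u)+\alpha\Delta .\tag{3.9}$$

**Lemma 3.4:** *Let $g$ be a continuous selection. Suppose that, for some interior $\theta$ and some $\Delta\in\mathcal N_J$, there are arbitrarily small $\alpha$ with $g(\theta_\alpha)\ne g(\theta)$. Then $J$ is deficient for $g$.*

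**Proof:** Put $u=g(\theta)$. Fix such an $\alpha$, small enough that $\theta_\alpha$ is interior and $\xi(\theta_\alpha,u)\in\Omega$. Suppose that for every small $\delta$ some controller has properties (i) and (ii).

Consider the solution given by (i) for the parameter $\theta$. By (ii), its constant state $\tilde x$ is within $\delta$ of $x^*(\theta)$, and so lies in $\Omega$. By (3.2), its input is a constant $\tilde u$ with $|\tilde u-u|\le K\delta$.

Apply (3.8) to $H(\theta,\tilde u)+\alpha\Delta$, and call the result $\tilde\theta$. As $\delta\to0$ we have $\tilde\theta\to\theta_\alpha$. For small $\delta$, therefore, $\tilde\theta\in\Theta$, and $\tilde x+\alpha\Delta x\in\Omega$ is an equilibrium of the freeway $\tilde\theta$ under the input $\tilde u$. The detectors in $J$ give the same readings at the two equilibria.

Hence the same controller trajectory, paired with the constant state $\tilde x+\alpha\Delta x$, is a closed-loop solution for $\tilde\theta$. By (ii), $|\tilde x+\alpha\Delta x-x^*(\tilde\theta)|\le\delta$. Letting $\delta\to0$ gives $\xi(\theta_\alpha,u)=\xi(\theta_\alpha,g(\theta_\alpha))$. By (3.2) this forces $g(\theta_\alpha)=u$, a contradiction. ◁

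The last lemma concerns the two optimization problems. Their data are $\pi=(\pi_j;j\in R)\in[\varepsilon^{n-1},1]^m$ and $C\in\Re^n$. Whenever (3.4) has a solution in $U$, we denote the optimal input by $\hat g(\pi,C)$.

**Lemma 3.5:** *For either objective, $\hat g$ is Lipschitz. Moreover, let $u=\hat g(\pi,C)$. Suppose that $u$ is feasible for $(\tilde\pi,\tilde C)$, with the same inequalities (3.4) active. Then $u=\hat g(\tilde\pi,\tilde C)$ for maximum outflow. For a fair objective the same holds if $\tilde\pi=\pi$.*

**Proof:** We use the following result [15]. For a fixed matrix $\mathcal E$, the projection of a point onto $\{w:\mathcal Ew\le e\}$ is Lipschitz in $e$ on the set where this polyhedron is nonempty, with a constant independent of the point.

In the variables $w_j=u_j/\pi_j$, our feasible set has this form, and $e$ is Lipschitz in $(\pi,C)$. The feasible set is therefore Lipschitz in the Hausdorff distance. So the maximum of each partial sum of $w$ is Lipschitz, which settles the case of maximum outflow.

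For a fair objective, extend $V$ to $\Re$ so that $V''$ lies between two negative constants. The optimal $w$ is the fixed point of a projected gradient step for $\sum_jV(\pi_jw_j)$. For a small fixed step size, this map is a uniform contraction in $w$, and it is Lipschitz in $(\pi,C)$ for bounded $w$. Its fixed point is therefore Lipschitz.

We turn to the second assertion. For a fair objective, the Karush–Kuhn–Tucker conditions are necessary and sufficient, and they involve $C$ only through the active set.

For maximum outflow, the optimum is the lexicographically largest feasible input. We claim that a feasible $u$ is optimal exactly when the following holds:

$(*)$ For each $j\in R$ with $u_j<v_{j,\max}$, some inequality $i\ge j$ in (3.4) is active, and all metered cells in $(j,i]$ have their minimum inflow.

Under $(*)$, a lexicographically larger input in $U$ would violate one of these active inequalities. Conversely, suppose that $(*)$ fails at $j$, and let $j_1$ be the first metered cell after $j$ whose inflow is above its minimum. Raise $u_j$ by $\alpha\pi_j$ and, if $j_1$ exists, lower $u_{j_1}$ by $\alpha\pi_{j_1}$. For small $\alpha>0$, the result is feasible and lexicographically larger. This proves the claim. Condition $(*)$ involves only $u$ and the active set. ◁

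**Proof of Theorem 3.2:** *Sufficiency.* Fix $\theta,\theta'$. Put $u=g(\theta)$, $\Delta=H(\theta',u)-H(\theta,u)\in\mathcal N$ and $e=|\Delta_J|$. A flow component determined by $J$ is a fixed linear combination of the components of $\Delta_J$. Its magnitude is therefore at most $Ke$.

If $J$ is complete, then (3.8) and the bounds after (3.3) give $|\theta'-\theta|\le Ke$. Thus (3.5) holds for every Lipschitz $g$. Moreover, (3.6) and (3.7) give $\hat\theta(t)=\theta$ for $t\ge2N$.

In part 1 put $\tilde\pi=\pi'$. In part 2 put $\tilde\pi=\pi$, and note that (3.8) gives $|P_i'-P_i|\le Ke$ for $i<l$. In both cases, $|\tilde\pi_j-\pi_j'|\le Ke$ for $j\in R$. Define
$$\tilde C_i=\sum_{j\in R,\,j\le i}u_j/\tilde\pi_j+(r_i'/\pi_i')(\bar x_i-x_i^*(\theta)).$$
The input $u$ is feasible for $(\tilde\pi,\tilde C)$, with the same active set as for $\theta$. By Lemma 3.5, $u=\hat g(\tilde\pi,\tilde C)$.

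The slack formula after (3.4) gives $|\tilde C-C(\theta')|\le Ke$, because $J$ contains all densities. The Lipschitz property of $\hat g$ now gives $|g(\theta')-u|\le Ke$. This is (3.5), and Lemma 3.3 applies.

*A family of test parameters.* By Lemma 3.5, $g_{out}$ and $g_V$ are continuous. For small $\eta>0$, put $P_i=\eta$ for all $i<n$. In part 1 take $u_j=\bar u$. In part 2 define $u_j$ near $\bar u$ by
$$V'(u_j)=V'(\bar u)/\pi_j,\qquad j\in R.\tag{3.10}$$
For $i\notin R$ set recursively $v_i=\eta F_{i-1}$, so that $F_i=F_{i-1}$. Finally, set $r_i=F_i/x_i$, where $x$ is one of the two vectors
$$x^{I}=\bar x,\qquad x^{II}=((1-\eta)\bar x_1,\dots,(1-\eta)\bar x_{n-1},\bar x_n).$$

As $\eta\to0$, we have $r_i\to m_i\bar u/\bar x_i$. By (F3), for small $\eta$ the resulting $\theta$ is interior to $\Theta$ and $u$ is interior to $U$. By construction, $\xi(\theta,u)=x$.

In part 1 with $x=x^I$, condition $(*)$ gives $g(\theta)=u$. In part 2, with either choice of $x$, (3.10) is the optimality condition with multiplier $V'(\bar u)$ on the last inequality of (3.4). So again $g(\theta)=u$.

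*Every density is needed in parts 1 and 2.* Suppose that $x_i\notin J$. Take $x=x^I$, and let $\Delta\in\mathcal N_J$ have $\Delta x_i=1$ and all other components zero. For $\alpha>0$, (3.9) gives $\xi_i(\theta_\alpha,u)>\bar x_i$. Hence $g(\theta_\alpha)\neq u$, and Lemma 3.4 applies.

*The flows are needed in part 2.* Suppose that some $\Delta\in\mathcal N_J$ has $(\Delta Q_{i_0},\Delta O_{i_0})\ne0$ with $i_0<l$. We may take $\Delta x=0$. Let $j_0<j_1$ be the consecutive elements of $R$ with $j_0\le i_0<j_1$, and take $x=x^{II}$. For $j_0\le i<j_1$, the flows $F_i$ have a common value $F$, and $Q_i=(1-\eta)F$.

Assume that $g(\theta_\alpha)=u$ for all small $|\alpha|$. Only the last inequality of (3.4) is active at $u$, so optimality makes $V'(u_j)\pi_j(\theta_\alpha)$ independent of $j\in R$. Writing $\Delta F_i=\Delta Q_i+\Delta O_i$, we conclude that
$$\frac{\pi_{j_1}(\theta_\alpha)}{\pi_{j_0}(\theta_\alpha)}=\prod_{i=j_0}^{j_1-1}\frac{(1-\eta)F+\alpha\Delta Q_i}{F+\alpha\Delta F_i}$$
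does not depend on $\alpha$. The second derivative of its logarithm at $\alpha=0$ gives
$$\sum_{i=j_0}^{j_1-1}(\Delta Q_i)^2=(1-\eta)^2\sum_{i=j_0}^{j_1-1}(\Delta F_i)^2 .$$
The two sums do not depend on $\eta$, and they are not both zero. The equality therefore holds for at most one $\eta\in(0,1)$. For any other small $\eta$, Lemma 3.4 applies.

*The converse in part 3.* For each of the finitely many incomplete sets $J$, choose a nonzero $\Delta\in\mathcal N_J$. Let $\tau$ be the tangent at $\alpha=0$ of the curve (3.9) built from $\theta^\circ$ and $u^\circ$. Differentiating (3.9) shows that $\tau\ne0$. If $Dg(\theta^\circ)\tau\neq0$, Lemma 3.4 applies.

*The counts.* A complete set has at least $\dim\mathcal N=3n-1-m$ elements, and the free coordinates of $\mathcal N$ form a complete set of that size.

In part 2, the linear functionals on $\mathcal N$ given by $J$ must span all $\Delta x_i$, the $\Delta Q_i$ with $i<l$, and the $\Delta O_i$ with $i<l$, $i\notin R$. These functionals are independent, and there are $n+(l-1)+(l-m)$ of them. The corresponding detectors also determine the remaining $O_i$ with $i<l$, so this number is attained. ◁

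## 4. Concluding Remarks

For the systems of Section 2, the observability assumptions of [6] can be replaced by the steady-state inequality (2.4), and by nothing weaker. This class contains the freeway model with metered entrance. It does not contain every system allowed in [6], where partial state measurements and general parameter dependence are admitted. For the freeway, under (F1)–(F3), the $3n-1$ detectors of [6] can be reduced by exactly $m$ for a generic selection, and by exactly $2n-1$ for maximum outflow.

The lower bounds rest on two features of the stability notion in [6]: the traffic can remain at rest, and every initial controller state is admitted. The second feature is what lets a settled loop respond to a change of parameters. Controllers that probe forever, or that rely on a special initialization, fall outside these bounds. The upper bounds assume exact measurements, and we make no claim about the noise sensitivity or computational cost of the stabilizer.
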